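# Learning to Optimize at the Optimal Worst-Case Rate: A Complete Characterization of What Fixed-Step Algorithms Can Do on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\beta$-smooth, $\mu$-strongly convex functions, the best dimension-free linear rate of a first-order algorithm is $\gamma=1-\sqrt{\mu/\beta}$. We determine how much an algorithm that keeps this rate can gain from training on quadratic problems. We treat all fixed-step algorithms, whose scalar coefficients are chosen offline and may have arbitrary memory and time variation. A sequence of residual polynomials is attainable with worst-case rate $\gamma$ if and only if it decays at rate $\gamma$ on one explicit region of the complex plane. Every such sequence is produced by affine combinations of the iterates of the triple momentum method, so training becomes a convex program. For distributions whose expected spectrum fills finitely many intervals with positive density, we give an exact formula for the best average-case rate. It improves on triple momentum if and only if the spectrum avoids both $\mu$ and $\beta$. We also prove that triple momentum is the only time-invariant fixed-step algorithm with rate $\gamma$. The results hold for every condition number $\beta/\mu>1$.

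## 1 Introduction

The worst-case complexity of smooth strongly convex minimization is known. With condition number $\kappa=\beta/\mu$, the triple momentum (TM) method reduces the distance to the minimizer at rate $\gamma=1-1/\sqrt\kappa$ [2], and no deterministic first-order algorithm does better uniformly over dimensions [3, 4]. Applications, however, present a distribution of instances. For random quadratics, the best coefficients are given by orthogonal polynomials [5], but methods tuned to quadratics can fail to converge on the full class [6, 7].

The learning to optimize (L2O) literature seeks both kinds of performance. Learned updates can be safeguarded [8], and step-size and momentum schedules can be trained with worst-case or distributional robustness built in [9, 10]. Martin, Manchester and Furieri [1] ask how to improve the average-case performance of a linearly convergent algorithm while keeping its guarantee. Under monotonicity and regularity assumptions, they represent linearly convergent algorithms as a baseline plus an exponentially decaying augmentation. This provides a search space. It does not determine how much improvement is possible, and the search remains nonconvex.

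Partial information on this limit is available. Van Scoy and Lessard [11] give a globally convergent method whose local rate is about $1-\sqrt{2/\kappa}$. Pasechnyuk-Vilensky and Takáč [12] compute the trade-off between the quadratic and worst-case exponents of the heavy-ball flow. They also prove a rigidity property of TM, as $\kappa\to\infty$, among stationary finite-memory methods with a lag-one certificate. For other function classes, the exactly minimax fixed-step algorithms have been classified [13, 14]. Keeping a linear rate is a much weaker requirement than exact optimality, since it allows any subexponential loss.

Our goal is to answer the question of [1] exactly for fixed-step algorithms, quadratic training problems, and the optimal rate $\gamma$. The answer also extends the analogy with the Youla parametrization [15] drawn in [1]: the error becomes affine in the free parameter, and design becomes convex.

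*Contributions:* First, we prove that a fixed-step algorithm with rate $\gamma$ on smooth strongly convex functions must also have that rate for all *complex* curvatures in an explicit region $\Omega$. No form is assumed for the algorithm's coefficients or for the proof of its guarantee. Second, we prove that every sequence of residual polynomials with this property is realized, with rate $\gamma$, by recombining TM iterates. Third, we deduce the uniqueness of TM among time-invariant algorithms and, under a density assumption, the best average-case rate compatible with $\gamma$.

The first step uses performance estimation duality [16, 17] and a triangular factorization of the multipliers, as in [13]. The new ingredient is that any nearly optimal certificate forces the dynamics of TM on two projections of the trajectory. The second step is a Faber-type expansion, classical for semi-iterative linear solvers [18]. Recombining iterates with norm-controlled weights also appears in [19].

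*Notation:* We write $|\cdot|$ for the Euclidean norm and $\|P\|_K=\max_{\lambda\in K}|P(\lambda)|$. We fix $0<\mu<\beta$ and set $q=\mu/\beta$ and $\gamma=1-\sqrt q$. The letter $C$ denotes constants that depend only on $\kappa$.

## 2 Problem formulation

Let $\mathcal F_{SC}^{\beta,\mu}$ be the class of $\beta$-smooth, $\mu$-strongly convex functions $F:\mathbb R^d\to\mathbb R$, with $d$ arbitrary. We denote the minimizer by $x^\star$. A *fixed-step algorithm* with $N\ge1$ steps computes

$$x_t=x_0-\sum_{s=0}^{t-1}h_{t,s}\nabla F(x_s),\qquad t=1,\dots,N,\tag{1}$$

and returns $x_N$. The real coefficients $h_{t,s}$ may depend on $N$ and on the training distribution, but not on the instance. This includes all step-size and momentum schedules. The *worst-case factor* of the algorithm is

$$W=\sup_{F\in\mathcal F_{SC}^{\beta,\mu},\ x_0\ne x^\star}\frac{|x_N-x^\star|}{|x_0-x^\star|}.$$

**Definition 1.** A family of fixed-step algorithms, one for each $N$, is *rate-optimal* if its worst-case factors satisfy $W_N\le\gamma^Ne^{o(N)}$.

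Guarantees of the form $p(N)\gamma^N$ with $p$ a polynomial, as in [1], are a special case. Nothing is required of the intermediate iterates.

On a quadratic with Hessian $Q$, the recursion (1) gives $x_N-x^\star=P(Q)(x_0-x^\star)$. The *residual polynomial* $P$ belongs to the set $\mathcal R_N$ of real polynomials of degree at most $N$ with $P(0)=1$.

Let $\mathcal D$ be a distribution of quadratics in $\mathcal F_{SC}^{\beta,\mu}$ and initial points, with $\mathbb E|x_0-x^\star|^2<\infty$. Its *spectral measure* is $\varrho(\cdot)=\mathbb E|\Pi_Q(\cdot)(x_0-x^\star)|^2$, where $\Pi_Q$ denotes the spectral projectors of $Q$. The average-case error $J$ is given by

$$J^2=\mathbb E_{\mathcal D}|x_N-x^\star|^2=\int P^2\,d\varrho,$$

and the *average-case rate* of a family is $\limsup_N J_N^{1/N}$. We study the following question.

*Which residual polynomials can a rate-optimal family have, and what is the best average-case rate that they allow?*

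## 3 A complete characterization of rate-optimal algorithms on quadratics

Our baseline is TM [2], written in terms of its query points. Starting from $\xi_0=y_0=x_0$, it iterates

$$y_{t+1}=\xi_t-\tfrac1\beta\nabla F(\xi_t),\qquad \xi_{t+1}=y_{t+1}+\tfrac{\gamma^2}{2-\gamma}(y_{t+1}-y_t)+\gamma(y_{t+1}-\xi_t).\tag{2}$$

Let $T_t$ be the residual polynomial of $\xi_t$. Taking $z$-transforms in (2) gives

$$\sum_{t\ge0}\frac{T_t(\lambda)}{z^{t+1}}=\frac{1}{z-1}\cdot\frac{\psi(z)}{\psi(z)-\lambda},\qquad \psi(z)=-\beta\,\frac{(z-1)\big((2-\gamma)z-\gamma^2\big)}{(2+\gamma)z-\gamma^2}.\tag{3}$$

Since $1-q=\gamma(2-\gamma)$, the equation $\psi(z)=\lambda$ is equivalent to

$$z^2-\gamma\big((2+\gamma)m-1\big)z+\gamma^3m=0,\qquad m=\frac{\beta-\lambda}{\beta-\mu}.\tag{4}$$

**Definition 2.** The *rate region* $\Omega$ is the set of $\lambda\in\mathbb C$ for which both roots of (4) have modulus at most $\gamma$.

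If one root $z$ has $|z|\ge\gamma$, then the other root $z'$ satisfies

$$|z'|=\left|\frac{\gamma^2(z+\gamma)}{(2+\gamma)z-\gamma^2}\right|\le\gamma^2.\tag{5}$$

Thus $\psi$ is injective, with nonzero derivative, on $|z|\ge\gamma$. It follows that $\Omega$ is the compact region bounded by the analytic Jordan curve $\psi(\{|z|=\gamma\})$, and that $\psi$ maps $\{|z|>\gamma\}$ conformally onto $\mathbb C\setminus\Omega$. The region is symmetric about the real axis. Its boundary contains $\psi(\gamma)=\mu$ and $\psi(-\gamma)=\beta$, and the Jury test places $(\mu,\beta)$ in its interior. The point $\psi(1)=0$ lies outside.

Although $\Omega$ is defined through TM, our first result shows that it constrains every fixed-step algorithm whose rate is close to $\gamma$.

**Theorem 1.** *Every fixed-step algorithm with $N$ steps has $W\ge\gamma^N$, and its residual polynomial satisfies*

$$\|P\|_\Omega\le W\exp\Big(C\,N^{2/3}\big(1+\log(W/\gamma^N)\big)^{1/3}\Big).\tag{6}$$

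The proof is in Appendix A. Testing on quadratics only gives $\|P\|_{[\mu,\beta]}\le W$. A non-real $\lambda$ is not an eigenvalue of any Hessian, so (6) expresses the additional constraint imposed by nonquadratic objectives.

For the converse, we run (2) unchanged and learn only its *readout*

$$\hat x=\sum_{t=0}^Nc_t\xi_t,\qquad \sum_{t=0}^Nc_t=1.\tag{7}$$

This is a fixed-step algorithm with $N$ steps. For a given horizon, it stores one more vector than TM.

**Theorem 2.** *The readout (7) has worst-case factor at most $C\sum_t|c_t|\gamma^t$. Every $P\in\mathcal R_N$ is the residual polynomial of a readout with*

$$\sum_{t=0}^Nc_t^2\gamma^{2t}\le C\|P\|_\Omega^2,\qquad\text{and hence}\qquad W\le C\sqrt{N+1}\,\|P\|_\Omega .$$

The proof is in Appendix B. The two theorems combine as follows.

**Corollary 1.** *For polynomials $P_N\in\mathcal R_N$, the following are equivalent.*

1. *They are the residual polynomials of a rate-optimal family.*
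2. *They satisfy $\|P_N\|_\Omega\le\gamma^Ne^{o(N)}$.*
3. *They are the residual polynomials of readouts (7) with $\sum_tc_t^2\gamma^{2t}\le\gamma^{2N}e^{o(N)}$.*

*Proof.* Under the first statement, the exponent in (6) is $o(N)$, which gives the second. Theorem 2 gives the other two implications. ∎

The corollary concerns behavior on quadratics. A rate-optimal algorithm and its readout return the same point on every quadratic. On other functions they may return different points, but both have worst-case rate $\gamma$.

### 3.1 Results for time-invariant algorithms

Algorithm synthesis by robust control techniques [6] usually searches over time-invariant methods. At the optimal rate, this search space is a single point, however much memory is allowed.

**Corollary 2.** *Suppose that $h_{t,s}=h_{t-s}$ for one sequence $(h_j)_{j\ge1}$, and that the resulting family is rate-optimal. Then its iterates are those of (2) on every objective.*

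*Proof.* Put $H(z)=\sum_jh_jz^{-j}$. As formal series,

$$\sum_{N\ge0}\frac{P_N(\lambda)}{z^{N+1}}=\frac1{(z-1)(1+\lambda H(z))}.$$

By Corollary 1, the left side converges on $D=\{|z|>\gamma\}\cup\{\infty\}$ for every $\lambda\in\Omega$. Taking $\lambda=\mu$ shows that $H$ is meromorphic on $D$, with a pole at $1$. Letting $\lambda$ vary shows that $-1/H$ takes no value in $\Omega$. Hence $\psi^{-1}\circ(-1/H)$ is a holomorphic self-map of $D$ that fixes $1$ and $\infty$. By the Schwarz lemma it is the identity. Thus $H=-1/\psi$, which is the transfer function of (2). ∎

## 4 Learning to optimize with the optimal convergence guarantee

We now apply the characterization to training. We first obtain a convex formulation, and then compute the rate that it attains.

### 4.1 A convex meta-optimization problem

Consider the convex quadratic program

$$\min_{c\in\mathbb R^{N+1}}\ \mathbb E_{\mathcal D}\Big|\sum_tc_t\xi_t-x^\star\Big|^2\quad\text{subject to}\quad\sum_tc_t=1,\quad\sum_tc_t^2\gamma^{2t}\le\gamma^{2N}e^{N^{3/4}}.\tag{8}$$

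Its data are second moments of the errors of the baseline, so no differentiation through the iterations is needed.

**Corollary 3.** *The solutions of (8) form a rate-optimal family. Take any fixed-step family with $W_N\le p(N)\gamma^N$ for a polynomial $p$. For all large $N$, the solution of (8) has an average-case error on $\mathcal D$ no larger than that family's.*

*Proof.* The first claim follows from Corollary 1. By Theorems 1 and 2, the competing residual polynomial is realized by weights with $\sum_tc_t^2\gamma^{2t}\le\gamma^{2N}\exp\big(O(N^{2/3}\log^{1/3}N)\big)$. These weights are feasible in (8) for large $N$. ∎

### 4.2 The best average-case rate

**Assumption 1.** The measure $\varrho$ is supported on a finite union $\Sigma\subseteq[\mu,\beta]$ of closed intervals of positive length. Its absolutely continuous part has positive density almost everywhere on $\Sigma$.

Let $G(\lambda)=\log(|\psi^{-1}(\lambda)|/\gamma)$ be the Green function of the exterior of $\Omega$. When $\Sigma\subset(\mu,\beta)$, let $\omega$ be the continuous function on $\Omega$ that equals $1$ on $\Sigma$, vanishes on $\partial\Omega$, and is harmonic elsewhere. It is smooth up to $\partial\Omega$, where its gradient is nonzero by Hopf's lemma. Define

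$$\chi=\begin{cases}\displaystyle\min_{\lambda\in\partial\Omega}\frac{|\nabla G(\lambda)|}{|\nabla\omega(\lambda)|}&\text{if }\Sigma\subset(\mu,\beta),\\[2mm]0&\text{if $\Sigma$ contains $\mu$ or $\beta$,}\end{cases}\qquad\qquad\rho^\star=\gamma e^{-\chi}.\tag{9}$$

**Theorem 3.** *Under Assumption 1, the best average-case rate of a rate-optimal fixed-step family is $\rho^\star$. More precisely:*

1. *There are readouts (7) and a polynomial $p$ such that $W_N\le p(N)\gamma^N$ and $J_N^{1/N}\to\rho^\star$.*
2. *For every $\rho\in(0,\rho^\star)$, there are $\gamma'>\gamma$ and $N_0$ such that every fixed-step algorithm with $N\ge N_0$ steps and $J\le\rho^N$ has $W\ge(\gamma')^N$.*

The proof is in Appendix C. The search over all coefficient arrays is thereby reduced to one Laplace equation in the plane. The formula also tells us when learning helps.

**Corollary 4.** *Under Assumption 1, some rate-optimal fixed-step family has a strictly better average-case rate than TM if and only if $\Sigma\subset(\mu,\beta)$.*

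*Proof.* If $\Sigma$ contains $\mu$ or $\beta$, then $\rho^\star=\gamma$, which TM attains.

Otherwise, let $\gamma e^{U(\lambda)}$ be the largest root modulus in (4), and put $c=-\max_\Sigma U>0$. By (3), $\limsup_N|T_N(\lambda)|^{1/N}=\gamma e^{U(\lambda)}$ on $\Sigma$. By the norm comparison (C.1), the average-case rate of TM is therefore at least $\gamma e^{-c}$.

The function $U$ is continuous and subharmonic, and it continues $G$ harmonically across $\partial\Omega$. It is not constant on any real interval. Indeed, non-real roots have squared modulus $\gamma^3m$, while a real root determines $\lambda$. On the connected set $\operatorname{int}\Omega\setminus\Sigma$, the function $U+c\omega$ is thus subharmonic, nonpositive by the maximum principle, and not identically zero. It vanishes on $\partial\Omega$, so Hopf's lemma gives $|\nabla G|>c|\nabla\omega|$ there. Hence $\chi>c$. ∎

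For $\Sigma=[\mu,\beta]$, training cannot improve on $\gamma$ at all, although Chebyshev polynomials have the better rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If instead $\Sigma$ shrinks to an interior point, then $\omega\to0$ near $\partial\Omega$, so $\rho^\star\to0$. The rate of TM stays bounded away from zero.

**Remark 1.** The constraint also applies to the linearization of smooth learned optimizers. Suppose that $d\ge N+1$ and that the updates have the form (1) up to terms that are $o(\max_{s<t}|\nabla F(x_s)|)$ as the gradients vanish. This holds for a smooth coordinatewise network of past gradients that has shared weights and maps zero to zero. Run it on $\varepsilon^2F(\cdot/\varepsilon)$ from $\varepsilon x_0$, and let $\varepsilon\to0$. Its iterates, divided by $\varepsilon$, converge to those of (1). Dimension $N+1$ suffices to determine $W$, by (A.1). Hence any uniform bound on the optimizer's error ratio also bounds the factor $W$ of its linearization.

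**Remark 2.** Some restriction on the algorithms is necessary, because a nonlinear safeguard in the spirit of [1, 8] escapes Theorem 3. Take any readouts with $\|P_N\|_\Sigma=O(\gamma^N)$. Return $\hat x$ if $|\hat x-\xi_N|\le K\gamma^N|\nabla F(x_0)|$, and return $\xi_N$ otherwise. The worst-case rate is $\gamma$, and for a large constant $K$ the test passes on every quadratic with spectrum in $\Sigma$. For $\Sigma=[\mu,\beta]$, safeguarded algorithms are thus strictly more powerful than learned schedules.

## 5 Conclusion

We have characterized the behavior on quadratics of all fixed-step algorithms with the optimal worst-case rate on smooth strongly convex functions. The only constraint is decay on the rate region $\Omega$, and every admissible behavior is obtained by learning a readout of TM. This gives a convex training problem, the uniqueness of TM among time-invariant algorithms and, under Assumption 1, the exact limit (9) on average-case improvement.

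We have not determined the trade-off for prescribed worst-case rates slower than $\gamma$. There, Theorems 1 and 2 give bounds that do not match. Other open questions are the best exponents in (6), the dependence of the constants on $\kappa$, and the extension to composite problems and learned preconditioners.

## Appendix A. Proof of Theorem 1

We turn the guarantee into a quadratic inequality and factor it into single steps. Evaluating it on a run with zero gradients measures how far each step is from optimal. These losses then control the run with a complex curvature. All $O(\cdot)$ terms in this appendix depend only on $\kappa$.

### A.1 A certificate for the guarantee

Take $x^\star=0$. For points $x_t$ and vectors $g_t$, define

$$w_t=\frac{g_t-\mu x_t}{\beta-\mu},\qquad u_t=x_t-w_t .$$

Let $I_t=\{\star,0,\dots,t-1\}$. All sequences are set to zero at the index $\star$. In these variables, the interpolation theorem of [17] reads as follows. There is an $F\in\mathcal F_{SC}^{\beta,\mu}$ with minimizer $0$ and $\nabla F(x_t)=g_t$ for $t<N$ if and only if there are reals $\phi_i$ with

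$$\phi_i-\phi_j\le\langle w_i,u_i-u_j\rangle\qquad\text{for all }i,j\in I_N.\tag{A.1}$$

Now regard $\mathbf v=(x_0,w_0,\dots,w_{N-1})$ as free. Replacing $\nabla F(x_s)$ by $\mu x_s+(\beta-\mu)w_s$ in (1) makes each $x_t$ and $u_t$ a real linear form in $\mathbf v$. We call weights $f_{ij}$, $i\ne j$, *balanced* if $\sum_jf_{ij}=\sum_jf_{ji}$ for every $i$.

Fix $\overline W>W$. We claim that there are positive balanced weights on $I_N$ such that

$$|x_N|^2+\operatorname{Re}\sum_{i\ne j}f_{ij}\,\overline{w_i}\,(u_i-u_j)\le\overline W^2|x_0|^2\qquad\text{for all }\mathbf v\in\mathbb C^{N+1}.\tag{A.2}$$

To see this, let the entries of $\mathbf v$ be real vectors, and consider the list

$$\Big(|x_N|^2-\overline W^2|x_0|^2,\ \big(\langle w_i,u_i-u_j\rangle\big)_{i\ne j}\Big).$$

It is linear in their Gram matrix. Over Gram matrices of trace one, it therefore ranges over a compact convex set. This set misses the polyhedral cone

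$$\{(s,(s_{ij})):\ s\ge0\ \text{ and }\ s_{ij}\ge\phi_i-\phi_j\text{ for some }\phi\}.$$

Indeed, by (A.1), a common point would give an actual run with $|x_N|\ge\overline W|x_0|$. This forces $x_0=0$, and then every $w_t=0$, contradicting the trace condition.

Strict separation gives a linear functional $(f_0,(f_{ij}))$ that is nonnegative on the cone and negative on the compact set. Its coefficients are nonnegative, and $(f_{ij})$ is balanced because $\phi$ is free. Adding a small constant to all coefficients preserves balance and negativity. Dividing by $f_0$ proves (A.2) for real $\mathbf v$. Adding the inequalities for the real and imaginary parts proves it for complex $\mathbf v$.

### A.2 Factoring the certificate

Set $f^N=f$. For $t=N-1,\dots,0$, eliminate the index $t$ by defining

$$D_t=\sum_{j\in I_t}f^{t+1}_{tj}=\sum_{i\in I_t}f^{t+1}_{it}>0,\qquad f^t_{ij}=f^{t+1}_{ij}+\frac{f^{t+1}_{it}f^{t+1}_{tj}}{D_t}\quad(i\ne j\in I_t).$$

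The weights $f^t$ remain balanced, since the incoming and outgoing sums at $i$ both decrease by $f^{t+1}_{it}f^{t+1}_{ti}/D_t$. For a sequence $y$, put

$$(Ay)_t=D_t^{-1/2}\sum_{j\in I_t}f^{t+1}_{tj}(y_t-y_j),\qquad (By)_t=D_t^{-1/2}\sum_{i\in I_t}f^{t+1}_{it}(y_t-y_i).$$

For any two sequences $y$ and $y'$, we have

$$\sum_{i\ne j\in I_t}f^t_{ij}\,y'_i\,(y_i-y_j)=\sum_{s<t}(By')_s(Ay)_s.\tag{A.3}$$

To verify this, let $\tilde y=D_t^{-1}\sum_jf^{t+1}_{tj}y_j$. From $t$ to $t+1$, the left side increases by

$$D_t\,y'_t(y_t-\tilde y)+\sum_if^{t+1}_{it}y'_i\big[(y_i-y_t)-(y_i-\tilde y)\big]=(By')_t(Ay)_t .$$

Define

$$S_t(\mathbf v)=\overline W^2|x_0|^2-\operatorname{Re}\sum_{s<t}\overline{(Bw)_s}\,(Au)_s,\qquad p_t(\mathbf v)=(Au)_t+(Bw)_t .$$

Both depend only on $x_0,w_0,\dots,w_{t-1}$, because $w_t$ cancels in $p_t$. By (A.2) and (A.3), $S_N\ge|x_N|^2$. Moreover,

$$S_{t+1}=S_t-\tfrac14|p_t|^2+\big|(Bw)_t-\tfrac12p_t\big|^2,$$

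and $w_t$ can be chosen to make the last term vanish. Backward induction gives

$$S_t(\mathbf v)\ge\tfrac14|p_t(\mathbf v)|^2\qquad\text{for all }\mathbf v\text{ and all }t<N.\tag{A.4}$$

We write $S_t(\cdot,\cdot)$ for the symmetric bilinear form that agrees with $S_t$ on real vectors, extended complex-linearly in each argument.

### A.3 The run with zero gradients

Let $\mathbf v^\circ=(1-q,-q,\dots,-q)$. All its gradients vanish, so $x_t=1-q$ and $u_t=1$. Denote this sequence $u$ by $\mathbf 1$, and put $a^\circ=A\mathbf 1$ and $b^\circ=B\mathbf 1$. Both sequences are positive. By (A.3) and balance,

$$R_t^2:=S_t(\mathbf v^\circ)=\overline W^2(1-q)^2+q\sum_{s<t}a_s^\circ b_s^\circ=\overline W^2(1-q)^2+q\sum_jf^t_{\star j}.\tag{A.5}$$

Also, $R_N\ge|x_N|=1-q$. Define

$$r_t=\frac{R_t}{R_{t+1}}\le1,\qquad\alpha_t=\frac{a_t^\circ-qb_t^\circ}{2R_t},\qquad\theta_t=\frac{\sqrt q\,b_t^\circ}{R_{t+1}}>0 .$$

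Inequality (A.4) gives $|\alpha_t|\le1$.

To bound $\theta_t$, equip functions of the pairs $i\ne j\in I_{t+1}$ with the inner product weighted by $f^{t+1}_{ij}$. Consider the scaled indicator functions

$$e_1=D_t^{-1/2}\,1_{\{j=t\}},\qquad e_2=\sqrt q\,R_{t+1}^{-1}\,1_{\{i=\star\}}.$$

The first has norm one, the second has norm at most one by (A.5), and their inner product is $\theta_t$. Hence

$$\theta_t\le1,\qquad\|e_1-e_2\|^2\le2(1-\theta_t).\tag{A.6}$$

Dividing $R_{t+1}^2=R_t^2+qa_t^\circ b_t^\circ$ by $R_{t+1}^2$ gives

$$1=(r_t+\sqrt q\,\theta_t)^2-2\sqrt q\,r_t\theta_t(1-\alpha_t).\tag{A.7}$$

Therefore $r_t\ge1-\sqrt q\,\theta_t\ge\gamma$. The *losses* $\varepsilon_t=\log(r_t/\gamma)$ thus satisfy

$$0\le\varepsilon_t\le\log(1/\gamma),\qquad\Lambda:=\sum_{t<N}\varepsilon_t=\log\frac{R_0}{\gamma^NR_N}\le\log\frac{\overline W}{\gamma^N}.\tag{A.8}$$

Letting $\overline W\downarrow W$ proves $W\ge\gamma^N$.

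We also have $\sqrt q\,(1-\theta_t)\le r_t-\gamma\le\varepsilon_t$. Since $r_t+\sqrt q\,\theta_t\le1+\varepsilon_t$, identity (A.7) gives $\theta_t(1-\alpha_t)=O(\varepsilon_t)$. Using $1-\alpha_t\le\theta_t(1-\alpha_t)+2(1-\theta_t)$, we conclude that

$$r_t=\gamma+O(\varepsilon_t),\qquad\theta_t=1-O(\varepsilon_t),\qquad\alpha_t=1-O(\varepsilon_t).\tag{A.9}$$

### A.4 The run with a complex curvature

Fix $\lambda\in\partial\Omega$, and let $m=O(1)$ be as in (4). Let $\mathbf v$ describe the scalar run with $x_0=1$ and $g_t=\lambda x_t$. Then $x_N=P(\lambda)$, $u=mx$ and $w=(1-m)x$. Write $a=Ax$ and $b=Bx$, and define

$$E_t=\sum_{i\ne j\in I_t}f^t_{ij}|x_i-x_j|^2,\qquad V_t=S_t(\mathbf v)+E_t .$$

The definition of $S_t$, together with (A.3) and balance, gives

$$S_{t+1}=S_t-\operatorname{Re}\big(\overline{(1-m)b_t}\,ma_t\big),\qquad E_{t+1}=E_t+2\operatorname{Re}(\overline{b_t}a_t).\tag{A.10}$$

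The Cauchy–Schwarz inequality, applied to the pairs leaving $t$ and to those entering $t$, gives $|a_t|^2+|b_t|^2\le E_{t+1}$. Hence $|b_t-a_t|^2\le E_t$. Since $p_t=ma_t+(1-m)b_t$, inequality (A.4) now shows that

$$a_t,\ b_t=O(\sqrt{V_t}),\qquad E_{t+1}=O(V_t).$$

We track the two projections

$$\sigma_t=\frac{S_t(\mathbf v,\mathbf v^\circ)}{R_t},\qquad\nu_t=\frac{\sqrt q}{R_t}\sum_jf^t_{\star j}x_j=\frac{\sqrt q}{R_t}\sum_{s<t}b_s^\circ a_s .$$

The last equality follows from balance and (A.3) with $y'=\mathbf 1$ and $y=x$. Cauchy–Schwarz gives $|\sigma_t|^2\le S_t$ and $|\nu_t|^2\le E_t$. The projections obey the exact recursions

$$\begin{aligned}\sigma_{t+1}&=r_t\sigma_t-\tfrac12(2\alpha_tr_t+\sqrt q\,\theta_t)(1-m)b_t+\tfrac12\sqrt q\,\theta_t\,ma_t,\\ \nu_{t+1}&=r_t\nu_t+\theta_ta_t.\end{aligned}\tag{A.11}$$

Next, we show that they nearly determine $a_t$ and $b_t$. By (A.4), the form $p_t/2$ equals $S_t(\cdot,\mathbf y)$ for some real $\mathbf y$ with $S_t(\mathbf y)\le1$. We have $S_t(\mathbf y,\mathbf v^\circ/R_t)=\alpha_t$, so

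$$|p_t/2-\sigma_t|^2\le2(1-\alpha_t)S_t .$$

Likewise, $b_t$ and $\nu_{t+1}$ are the inner products of the function $(i,j)\mapsto x_j-x_i$ with $e_1$ and $e_2$. By (A.6),

$$|b_t-\nu_{t+1}|^2\le2(1-\theta_t)E_{t+1}.$$

Put $\delta_t=\sqrt{\varepsilon_tV_t}$. The losses are bounded, so $\varepsilon_t=O(\sqrt{\varepsilon_t})$. With (A.9) and (A.11), the last two estimates give

$$ma_t+(1-m)b_t=2\sigma_t+O(\delta_t),\qquad b_t-a_t=\gamma\nu_t+O(\delta_t).$$

Solving these equations yields

$$a_t=2\sigma_t-\gamma(1-m)\nu_t+O(\delta_t),\qquad b_t=2\sigma_t+\gamma m\nu_t+O(\delta_t).\tag{A.12}$$

Because $\gamma+\sqrt q=1$, the recursions (A.11) reduce to $\sigma_{t+1}=\sigma_t-(1-m)b_t+O(\delta_t)$ and $\nu_{t+1}=b_t+O(\delta_t)$. Thus $X_t=(\sigma_t,\nu_t)^\top$ satisfies

$$X_{t+1}=MX_t+O(\delta_t),\qquad M=\begin{bmatrix}2m-1&-\gamma m(1-m)\\2&\gamma m\end{bmatrix}.\tag{A.13}$$

The matrix $M$ has trace $(2+\gamma)m-1$ and determinant $\gamma m$. Its eigenvalues are therefore the roots of the TM equation (4), divided by $\gamma$.

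### A.5 Summing the losses

Since $\lambda\in\partial\Omega$, one eigenvalue of $M$ has modulus one. By (5), the other has modulus at most $\gamma$. The eigenvalues are uniformly separated and $M=O(1)$, so all powers of $M$ are $O(1)$. The norm $\|X\|=\sup_{j\ge0}|M^jX|$ is then uniformly equivalent to the Euclidean norm, and $M$ is nonexpansive in it. From (A.10), (A.12) and (A.13),

$$\|X_{t+1}\|\le\|X_t\|+C\sqrt{\varepsilon_tV_t},\qquad V_{t+1}\le(1+C\varepsilon_t)V_t+C\|X_t\|^2 .$$

For $\eta\in(0,1]$, the quantity $L_t=\|X_t\|^2+\eta V_t$ consequently satisfies

$$L_{t+1}\le\Big(1+C\big(\eta+\sqrt{\varepsilon_t/\eta}+\varepsilon_t/\eta\big)\Big)L_t\le\exp\Big(C\big(\eta+\sqrt{\varepsilon_t/\eta}\big)\Big)L_t ,$$

where $C$ is enlarged in the second inequality. We have $L_0\le C\overline W^2$, $|P(\lambda)|^2\le S_N\le L_N/\eta$ and $\sum_t\sqrt{\varepsilon_t}\le\sqrt{N\Lambda}$. Hence

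$$|P(\lambda)|^2\le\frac{C\overline W^2}{\eta}\exp\Big(C\big(N\eta+\sqrt{N\Lambda/\eta}\big)\Big).$$

Choose $\eta=\min\{1,((1+\Lambda)/N)^{1/3}\}$. Since $\Lambda=O(N)$ and $1/\eta\le N^{1/3}$, we obtain

$$|P(\lambda)|\le\overline W\exp\big(CN^{2/3}(1+\Lambda)^{1/3}\big).$$

Insert (A.8) and let $\overline W\downarrow W$. The maximum principle extends the bound from $\partial\Omega$ to $\Omega$, which proves (6). ∎

## Appendix B. Proof of Theorem 2

We first recall why TM satisfies

$$|\xi_t-x^\star|\le C\gamma^t|x_0-x^\star|.\tag{B.1}$$

This rate is due to [2]; we include a proof for the form (2). Take $x^\star=0$ and $|x_0|=1$, and define $u_t,w_t,\phi_t$ as in (A.1) along the iterates $\xi_t$. The pairs involving $\star$ give $0\le\phi_t\le\langle w_t,u_t\rangle$.

For $t\ge1$, put $\zeta_t=\xi_t-\gamma^2u_{t-1}$. Since $y_{t+1}=(1-q)u_t$, recursion (2) becomes $\zeta_{t+1}=\gamma(\zeta_t-2w_t)$. By (A.1),

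$$\langle w_t,\zeta_t-w_t\rangle=\gamma^2\langle w_t,u_t-u_{t-1}\rangle+(1-\gamma^2)\langle w_t,u_t\rangle\ge\phi_t-\gamma^2\phi_{t-1}.$$

It follows that

$$|\zeta_{t+1}|^2+4\gamma^2\phi_t\le\gamma^2\big(|\zeta_t|^2+4\gamma^2\phi_{t-1}\big).$$

So $\zeta_t$ and $w_t=(\zeta_t-\zeta_{t+1}/\gamma)/2$ are $O(\gamma^t)$. The recursion $u_t=\gamma^2u_{t-1}+\zeta_t-w_t$ gives the same bound for $u_t$, which proves (B.1). The first claim of the theorem follows from the triangle inequality.

Now let $P\in\mathcal R_N$ and $\lambda\in\operatorname{int}\Omega$. The series (3) converges uniformly on $|z|=\gamma$, since its sum has poles only at the roots of (4). Cauchy's formula gives

$$P(\lambda)=\frac1{2\pi i}\oint_{|z|=\gamma}\frac{P(\psi(z))\psi'(z)}{\psi(z)-\lambda}\,dz=\sum_{t\ge0}c_tT_t(\lambda),$$

where $c_t$ is the coefficient of $z^t$ in the Laurent expansion of

$$P(\psi(z))\,\frac{(z-1)\psi'(z)}{\psi(z)}.$$

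The only zero of $\psi$ in $|z|\ge\gamma$ is the simple zero at $1$. The second factor is therefore holomorphic there and bounded by $C$, including at infinity. The product is $O(|z|^N)$ at infinity, so $c_t=0$ for $t>N$.

The coefficients $c_t$ are real, and $P=\sum_{t\le N}c_tT_t$ holds as an identity of polynomials. Evaluating it at zero gives $\sum_tc_t=1$. Parseval's identity on $|z|=\gamma$ gives $\sum_tc_t^2\gamma^{2t}\le C\|P\|_\Omega^2$. The bound on $W$ follows from Cauchy–Schwarz. ∎

## Appendix C. Proof of Theorem 3

### C.1 From average error to uniform error

We first show that, uniformly over polynomials of degree at most $N$,

$$\varrho(\Sigma)^{-1/2}\|P\|_{L^2(\varrho)}\le\|P\|_\Sigma\le e^{o(N)}\|P\|_{L^2(\varrho)}.\tag{C.1}$$

The first inequality is immediate. For the second, we use Remez's inequality [20]: if $|P|\le K$ on an interval except on a fraction $s\in(0,1)$ of it, then $|P|\le K\big(\frac{1+\sqrt s}{1-\sqrt s}\big)^N$ on the whole interval.

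Fix $s$. On each interval of $\Sigma$, the density of $\varrho$ exceeds a positive constant except on a fraction $s/2$. Markov's inequality then gives $|P|\le K_s\|P\|_{L^2(\varrho)}$ except on a fraction $s$, with $K_s$ independent of $P$ and $N$. Since $s$ is arbitrary, Remez's inequality proves (C.1).

When $\Sigma\subset(\mu,\beta)$, we will use the continuous function

$$G_c=\begin{cases}-c\,\omega&\text{on }\Omega,\\G&\text{outside }\Omega.\end{cases}$$

Its outward normal derivative jumps by $|\nabla G|-c|\nabla\omega|$ across $\partial\Omega$. Note also that $G(0)=\log(1/\gamma)$.

### C.2 Proof of the second statement

Choose $c>\chi$ with $\rho<\gamma e^{-c}$. For large $N$, the assumption $J\le\rho^N$ and (C.1) give $\|P\|_\Sigma\le(\gamma e^{-c})^N$. Consider the subharmonic function

$$U=\frac1N\log\frac{|P|}{\|P\|_\Omega}.$$

Outside $\Omega$, the function $U-G$ is subharmonic and bounded above, and it is nonpositive on the boundary. Hence $U\le G$ there. At $\lambda=0$ this gives $\|P\|_\Omega\ge\gamma^N$, and so $U\le-c$ on $\Sigma$.

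We claim that $U\le-\delta$ on an arc of $\partial\Omega$, where the arc and $\delta>0$ do not depend on $P$ or $N$.

Suppose first that an interval $I$ of $\Sigma$ contains $\mu$ or $\beta$. The same maximum principle gives $U\le-c+G_I$, where $G_I$ is the Green function of the complement of $I$. This function is continuous and vanishes on $I$. Thus $U\le-c/2$ near that endpoint, which lies on $\partial\Omega$.

Suppose next that $\Sigma\subset(\mu,\beta)$. The maximum principle in $\Omega\setminus\Sigma$ gives $U\le-c\omega$, so $U\le G_c$ everywhere. Let $\lambda_0$ attain the minimum in (9). The mean of $G_c$ over the circle of radius $r$ about $\lambda_0$ is

$$\frac r\pi\big(|\nabla G(\lambda_0)|-c|\nabla\omega(\lambda_0)|\big)+o(r).$$

Since $c>\chi$, we can fix $r$ such that this mean is negative. Inside the circle, $U$ is at most the Poisson integral of $G_c$. This integral is continuous and negative at $\lambda_0$, which proves the claim.

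Let $\omega_0>0$ be the harmonic measure of the arc in the exterior of $\Omega$, seen from $0$. The maximum principle gives $U(0)-G(0)\le-\delta\omega_0$, that is,

$$\|P\|_\Omega\ge\gamma^Ne^{\delta\omega_0N}.$$

With $\ell=N^{-1}\log(W/\gamma^N)\ge0$, Theorem 1 yields

$$\delta\omega_0\le\ell+C(\ell+1/N)^{1/3}.$$

For large $N$, this bounds $\ell$ below by a positive constant, as required.

### C.3 Proof of the first statement

By the second statement, it suffices to construct readouts with $W_N\le p(N)\gamma^N$ and $\limsup_N J_N^{1/N}\le\rho^\star$. If $\Sigma$ contains $\mu$ or $\beta$, TM itself does so, by (B.1).

Assume that $\Sigma\subset(\mu,\beta)$. The function $G_\chi$ is subharmonic on $\mathbb C$. Indeed, it is harmonic away from $\Sigma\cup\partial\Omega$. It attains its minimum on $\Sigma$, so the submean inequality holds there. Near $\partial\Omega$, its distributional Laplacian is arc length times the jump of the normal derivative, which is nonnegative by (9).

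Moreover, $G_\chi(\lambda)=\log|\lambda|+O(1)$ at infinity. By the Riesz representation [21], $G_\chi$ is therefore a constant plus the logarithmic potential of a probability measure $\tau$ on $\Sigma\cup\partial\Omega$. Evaluating at zero fixes the constant:

$$\int\log|1-\lambda/z|\,d\tau(z)=G_\chi(\lambda)+\log\gamma.\tag{C.2}$$

The measure $\tau$ has no atoms, because $G_\chi$ is continuous.

Cut $\partial\Omega$ at one point, and list this arc and the intervals of $\Sigma$ one after another. Divide the list into $N$ consecutive pieces of mass $1/N$. Pick a point $z_j$ in each piece, and set

$$\widetilde P_N(\lambda)=\prod_{j=1}^N(1-\lambda/z_j).$$

For $\lambda\in\Omega$ and $N\ge2$, consider

$$k_\lambda(z)=\log\max\{|\lambda-z|,1/N\}-\log|z| .$$

The length of $\Sigma\cup\partial\Omega$ within distance $s$ of $\lambda$ is $O(s)$, with constants now also depending on $\mu$, $\beta$ and $\Sigma$. Hence the total variation of $k_\lambda$ along the list, including its finitely many jumps, is $O(\log N)$ uniformly in $\lambda$. Comparing $k_\lambda(z_j)$ with its average over the $j$-th piece gives

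$$\log|\widetilde P_N(\lambda)|\le\sum_jk_\lambda(z_j)\le N\int k_\lambda\,d\tau+O(\log N).$$

By (C.2), the integral is the mean of $G_\chi+\log\gamma$ over the circle of radius $1/N$ about $\lambda$. For $\lambda\in\partial\Omega$, it equals $\log\gamma+O(1/N)$, since $G_\chi$ is Lipschitz near $\partial\Omega$. For $\lambda\in\Sigma$, it equals $\log\gamma-\chi+o(1)$ uniformly, by continuity. Therefore

$$\|\widetilde P_N\|_\Omega\le N^{O(1)}\gamma^N,\qquad\|\widetilde P_N\|_\Sigma\le(\rho^\star)^Ne^{o(N)}.$$

Both sets are symmetric under conjugation. Taking the real parts of the coefficients of $\widetilde P_N$ thus gives $P_N\in\mathcal R_N$ with the same bounds. Theorem 2 realizes $P_N$ by a readout with $W_N\le p(N)\gamma^N$, and (C.1) gives $\limsup_N J_N^{1/N}\le\rho^\star$. ∎
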